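# When Is a Point Forecast Enough? An Entropy Threshold for Level-Set Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Level-set forecasting turns a point forecaster into a probabilistic one by pooling training responses whose predictions are close. Existing guarantees assume that the conditional mean controls the conditional distribution. We show when this property can be proved instead, for panels of independent stationary ergodic series with finitely many values. The answer compares the entropy rate $h$ of the series with the rate $\chi$ at which the forecaster forgets.

Take an analytic family of stable recurrent forecasters that distinguishes histories, with a data law that is fixed or varies tamely with the parameter. At almost every parameter with $h<\chi$, a single point forecast almost surely determines the entire history. The Level Set Forecaster is then consistent for the full predictive distribution, with any base learner of controlled capacity that converges to this forecast. This covers exponential smoothing, and the exact conditional means of positive hidden Markov models and contractive tanh networks.

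For invertible forecasters with a scalar state the threshold is sharp: if $h>\chi$ and the predictive distribution reveals the last observation, no post-processing is consistent. For linear forecasters with a $k\times k$ transition matrix $A$, read at $k$ horizons, the corresponding threshold is $h=-\log|\det A|$.

## 1 Introduction

Forecasting systems for large panels are often built around point predictions, while decisions require distributions. The Level Set Forecaster (LSF) of Hasson, Wang, Januschowski and Gasthaus [1] connects the two. It sorts the training examples by predicted value, groups them into bins, and returns the empirical distribution of the responses in the relevant bin.

LSF sees a history through one number. Its consistency theory therefore assumes that the conditional mean controls the conditional distribution, as it does under additive noise. For time series this looks restrictive, since two histories can easily have the same predicted mean and different predicted variances.

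We ask whether such pairs of histories matter. There are about $e^{h\ell}$ typical histories of length $\ell$. A forecaster that forgets at rate $\chi$ confines the forecasts for each of them to an interval of length about $e^{-\chi\ell}$. When $h<\chi$ there is room for all these intervals on the line. We prove that, at almost every parameter, typical histories do end up with different forecasts. This holds even when every attainable forecast is shared by many histories.

Our contributions are as follows.

- We prove that a point forecast almost surely determines the history at almost every parameter with $h<\chi$, in the analytic families of Assumption 2 (Theorem 3). This gives consistency of LSF with no assumed link between mean and distribution. For regular processes and invertible scalar-state forecasters with a non-degenerate output map, the rate is polynomial.
- We prove an obstruction that holds at every parameter of an invertible forecaster (Theorem 2). For scalar states it matches Theorem 3 (Corollary 1).
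- We find the threshold for almost every linear state-space forecaster read at several horizons (Theorem 4).
- For exponential smoothing of regular count series, we establish the threshold at explicit rational smoothing constants (Theorem 5).

Sections 2 and 3 describe the algorithm and the forecasters. Section 4 states the results, and Section 5 discusses earlier work. The proofs are in the appendices.

## 2 The Level Set Forecaster on a Panel

Let $\mathcal A\subset\mathbb R$ be a finite set with at least two elements, and let $(Y_t)_{t\in\mathbb Z}$ be a stationary ergodic process with values in $\mathcal A$. The feature is the history $X=(Y_0,Y_{-1},\dots)\in\mathcal X:=\mathcal A^{\mathbb N}$, with law $\mu$. The response is $Y=Y_1$.

For $x=(x_0,x_1,\dots)$ we write $x_{<\ell}=x_0\cdots x_{\ell-1}$ and $\sigma x=(x_1,x_2,\dots)$. The set of histories beginning with a word $w$ is $[w]$. The *predictive distribution* $G(x)=G(\cdot\mid x)$ is the law of $Y$ given $X=x$. The *entropy rate* is $h=H(Y\mid X)$, in nats.

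We call $G$, and the process, *regular* if $G$ is strictly positive and, for some $C$ and $\rho<1$,
$$|G(a\mid x)-G(a\mid x')|\le C\rho^\ell\quad\text{whenever }x_{<\ell}=x'_{<\ell}.$$
Markov chains of finite order with positive transition probabilities are regular.

The panel consists of $n$ independent copies $(X^{(i)},Y^{(i)})$ of $(X,Y)$.

**Algorithm 1: LSF [1].** The input is a base learner $\hat f_n:\mathcal X\to\mathbb R$ and a minimum bin size $b=b_n\le n$.

1. Go through the distinct values of $\hat f_n(X^{(i)})$ in increasing order. Close the current bin once it holds at least $b$ observations. Merge an incomplete final bin with its predecessor.
2. Assign a query $x$ to the bin of the training prediction nearest to $\hat f_n(x)$, breaking ties to the left.
3. Return the empirical distribution $\hat G_n(x)$ of the responses in that bin.

The risk is $R_n=\mathbb E\|\hat G_n(X)-G(X)\|$, where $X$ is the history of a new independent series and $\|\cdot\|$ is total variation.

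**Assumption 1.**

- **1a.** For some bounded measurable $f$, we have $\hat f_n(X)-f(X)\to0$ in probability.
- **1b.** The learner $\hat f_n$ belongs to a class $\mathcal F_n$ chosen independently of the binned sample. The sets $\{g\in I\}$, for $g\in\mathcal F_n$ and $I$ an interval, satisfy the usual measurability conditions and pick out at most $e^{v_n}$ subsets of any $2n$ points. Here $v_n\ge\log n$ is deterministic.
- **1c.** $b/v_n\to\infty$ and $b/n\to0$.

An arbitrary learner trained on a separate sample satisfies 1b with $v_n=O(\log n)$. A tree ensemble with $t$ leaves in total on a context window of length $L$ may be trained on the binned sample itself. It satisfies 1b with $v_n=O(t\log(nL))$, because there are at most $(CL)^t$ tree structures and each spans a space of dimension at most $t$.

We call $f$ *sufficient* if $G(X)$ is almost surely a measurable function of $f(X)$. Standard arguments reduce consistency to sufficiency.

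**Theorem 1.** *Under Assumption 1, if $f$ is sufficient then $R_n\to0$. If $f$ is not sufficient, every method that sees the new series only through $f(X)$ has risk bounded away from zero. This includes LSF with $\hat f_n=f$.*

The rest of the paper is about when $f$ is sufficient.

## 3 Recurrent Point Forecasters

A recurrent forecaster updates a state by $z\mapsto\Phi_{\theta,a}(z)$ on observing $a$, and outputs $\varphi_\theta(z)$. For a word $w=w_0\cdots w_{\ell-1}$, put $\Phi_{\theta,w}=\Phi_{\theta,w_0}\circ\dots\circ\Phi_{\theta,w_{\ell-1}}$. The data law $\mu_\theta$ may depend on $\theta$, which allows the forecaster to be the true conditional mean.

**Assumption 2.** The parameter set $\Theta\subset\mathbb R^p$ is open and connected. The state space $D\subset\mathbb R^k$ is compact and convex, with non-empty interior.

- **2a (Analytic and stable).** The maps $\Phi_{\theta,a}(z)$ and $\varphi_\theta(z)$ are real-analytic in $(\theta,z)$ near $\Theta\times D$, and $\Phi_{\theta,a}(D)\subset D$. For each $\theta$ there is an $r$ such that $\operatorname{Lip}_D(\Phi_{\theta,w})<1$ for all $w\in\mathcal A^r$. We can therefore define
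$$Z_\theta(x)=\lim_{\ell\to\infty}\Phi_{\theta,x_{<\ell}}(z),\qquad f_\theta(x)=\varphi_\theta(Z_\theta(x)).$$
- **2b (Distinguishes histories).** If $x\ne x'$, then $f_\theta(x)\ne f_\theta(x')$ for at least one $\theta\in\Theta$.
- **2c (Tame laws).** Each $\mu_\theta$ is stationary and ergodic, and each map $\theta\mapsto\mu_\theta[w]$ is continuous. For every $\theta_0$ and $\varepsilon>0$ there is a $C$ such that $\mu_\theta[w]\le Ce^{\varepsilon|w|}\mu_{\theta_0}[w]$ for all words $w$ and all $\theta$ in a neighborhood of $\theta_0$.

Any fixed ergodic law satisfies 2c. Write $h(\theta)$ for the entropy rate of $\mu_\theta$. The *forgetting rate* is
$$\chi(\theta)=-\lim_{\ell\to\infty}\frac1\ell\,\mathbb E_\theta\log\operatorname{Lip}_D(\Phi_{\theta,X_{<\ell}})\in(0,\infty].$$
The limit exists by subadditivity. We call the forecaster *invertible* at $\theta$ if each $\Phi_{\theta,a}$ is injective on $D$ with non-vanishing Jacobian determinant.

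Appendix A verifies Assumption 2 in the following examples.

1. **Exponential smoothing.** Here $f_\lambda(x)=(1-\lambda)\sum_j\lambda^jx_j$ with $\lambda\in(0,1)$, and $\mu$ is any fixed ergodic law. The forgetting rate is $\log(1/\lambda)$.
2. **Hidden Markov models.** The parameter consists of strictly positive transition and emission matrices on $s\ge2$ hidden states. The law $\mu_\theta$ is that of the observations, $f_\theta$ is the true conditional mean, and $\chi$ is the forgetting rate of the filter.
3. **Recurrent networks.** The update is $\tanh(Az+a\beta+d)$ with $\|A\|_2<1$, and the next value is drawn from a softmax of an affine function of the state. The parameter consists of all weights, and $f_\theta$ is the true conditional mean.

## 4 Consistency Results

### 4.1 An obstruction

Say that the predictive distribution *reveals the last observation* if $Y_0$ is almost surely a function of $G(X)$. This holds, for example, for any Markov chain of finite order whose transition distributions are pairwise distinct.

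**Theorem 2.** *Fix an invertible forecaster satisfying 2a and a stationary ergodic process, and put*
$$\kappa=-\mathbb E\log\big|\det D\Phi_{Y_0}(Z(\sigma X))\big|.$$
*Then $H(Y_0\mid Z(X))\ge h-\kappa$. In particular, if $h>\kappa$ and the predictive distribution reveals the last observation, no function of $Z(X)$ is sufficient. When $k=1$, we have $\kappa=\chi$.*

### 4.2 The main theorem

**Theorem 3 (Main Theorem).** *Under Assumption 2, the following hold for Lebesgue-almost every $\theta$ with $h(\theta)<\chi(\theta)$.*

1. *The forecast $f_\theta$ is injective on a set of full $\mu_\theta$-measure. It is therefore sufficient, and LSF is consistent for every base learner satisfying Assumption 1 with $f=f_\theta$.*
2. *Suppose also that $k=1$, the forecaster is invertible at $\theta$, $\varphi_\theta'$ does not vanish on $D$, and $\mu_\theta$ is regular. Then there are $C,\gamma>0$, depending on $\theta$, such that every such base learner satisfies*
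$$R_n\le C\Big(\sqrt{v_n/b}+\big(\mathbb E|\hat f_n(X)-f_\theta(X)|+b/n\big)^\gamma\Big).$$

The base learner need not be recurrent and need not know the model. For example, for almost every positive hidden Markov model with $h<\chi$, LSF is consistent on top of any consistent mean forecaster trained on a separate sample.

Part 1 also applies to the response $(Y_1,\dots,Y_m)$ for any fixed $m$, since the proof of Theorem 1 works for any finite-valued response. Binning by the one-step forecast therefore recovers the joint distribution of the next $m$ values.

Theorems 1–3 together give a dichotomy.

**Corollary 1.** *Let Assumption 2 hold with $k=1$. Suppose that at every $\theta$ the forecaster is invertible and the predictive distribution reveals the last observation. For almost every $\theta$ with $h(\theta)\ne\chi(\theta)$, LSF is consistent for all base learners satisfying Assumption 1 with $f=f_\theta$ if and only if $h(\theta)<\chi(\theta)$.*

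**Example.** Let $\mathcal A=\{0,1,2\}$ and $0<\eta<2/9$. With $f_\lambda$ the exponential smoother, put $m_\lambda=\eta(4+f_\lambda)$ and
$$G_\lambda(1\mid x)=\eta(1+x_0),\qquad G_\lambda(2\mid x)=\tfrac12\big(m_\lambda(x)-\eta(1+x_0)\big).$$
The conditional mean is exactly $m_\lambda$, and Corollary 1 applies to it (Appendix A).

For $\lambda>1/3$, the ranges of $m_\lambda$ on the sets $\{x_0=a\}$ are overlapping intervals. There are then histories with equal means and different variances, so no continuous link from mean to distribution exists. Nevertheless, LSF is consistent for almost every $\lambda$ with $h(\lambda)<\log(1/\lambda)$. As $\eta\to0$, we have $h(\lambda)\to0$ uniformly, so this range approaches all of $(0,1)$. For fixed $\eta$ and $\lambda$ close to $1$, LSF is inconsistent even when given the exact mean.

### 4.3 Forecasts at several horizons

Additional horizons raise the threshold. Consider the linear forecaster $z_t=Az_{t-1}+\beta Y_t$ on $\mathbb R^k$, with one-step forecast $c^\top z_t$ and spectral radius of $A$ below $1$. Its iterated forecasts at horizons $1,\dots,k$ form the vector
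$$\mathbf f(x)=\big(c^\top(A+\beta c^\top)^{j}Z(x)\big)_{0\le j<k},\qquad Z(x)=\sum_{j\ge0}A^j\beta x_j .$$

**Theorem 4.** *Fix a stationary ergodic process on $\mathcal A$.*

1. *For Lebesgue-almost every such $(A,\beta,c)$ with $h<-\log|\det A|$, the map $\mathbf f$ is injective on a set of full measure.*
2. *For every such $(A,\beta,c)$ with $h>-\log|\det A|$, we have $H(Y_0\mid\mathbf f(X))\ge h+\log|\det A|>0$.*

In the first case, pooling the $b$ nearest neighbors of $\mathbf f(X)$, with random tie-breaking, consistently estimates $G(X)$ when $b\to\infty$ and $b/n\to0$. This follows from Stone's theorem [2]. In the second case, no method based on $\mathbf f(X)$ is consistent if the predictive distribution reveals the last observation.

### 4.4 Explicit smoothing constants

For exponential smoothing, known dimension theorems let us name parameters that are not exceptional.

**Theorem 5.** *Let the process be regular, with $\mathcal A\subset\{0,\dots,M\}$. Let $\lambda\in(0,1)$ be rational, with denominator greater than $M$ in lowest terms. Then $f_\lambda$ is injective on a set of full measure if and only if $h\le\log(1/\lambda)$.*

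For instance, take $\lambda=0.9$ and a regular series with counts up to $9$. The smoothed value is sufficient whenever $h\le0.105$.

## 5 Related Work

**Distributions from point forecasts.** LSF and its consistency theory are due to Hasson et al. [1], building on quantile regression forests [3]. Distributional index models [4] assume that the conditional distribution is stochastically monotone in an index. The explicit model classes for forests in [5] use additive noise. These results assume the link between the index and the distribution, whereas Theorem 3 derives it. The proof of Theorem 1 uses the resampled history within a cell from [1].

**Iterated function systems.** A recurrent forecaster is an iterated function system driven by the data, and $h/\chi$ is the expected dimension of its output when this ratio is below one. Almost-every-parameter dimension formulas were first proved under a *transversality* condition, which requires differences of outputs to have only simple zeros in the parameter [6, 7]. Bárány, Simon, Solomyak and Śpiewak [8] treat parameter-dependent laws under that condition. Our inequality in 2c is one half of their condition (M0).

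Without transversality, Hochman [9] obtained dimension formulas for similarities with independent inputs, and Rapaport [10] for analytic maps of the line with independent inputs. Recent work settles the exact overlaps conjecture for self-similar measures on the line [11, 12]. Jordan and Rapaport [13], using Shmerkin's theorem [14], allow ergodic inputs for exponentially separated similarities of the line. For the natural self-similar measure, the relation between full dimension and almost sure injectivity is discussed in [15].

Theorem 3 allows nonlinear maps, states of any dimension, dependent inputs and parameter-dependent laws together. It concludes injectivity and assumes no transversality. We know of no earlier result of this kind.

The bound on the order of vanishing in our proof is Hochman's compactness argument [9, Proposition 5.7]. We then pass to a derivative with a simple zero, a familiar device in metric Diophantine approximation. Theorem 2 is a version of the dimension bound of Feng and Hu [16] and of the positivity of entropy production [17], for which we give a short direct proof. Theorem 5 rests on [13] and [16].

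**Embedding theorems.** The probabilistic Takens theorem [18] gives almost sure injectivity of delay coordinates for deterministic systems and prevalent observables. Our results concern stochastic series and the forecaster's own parameters. The complex contraction argument in Lemma 1 is in the spirit of Han and Marcus [19].

## 6 Conclusion

For the series and forecasters considered here, whether level sets of a point forecast recover the predictive distribution depends on entropy and forgetting. Several limits remain.

- The alphabet is finite, and the series in the panel are independent.
- For hidden Markov models and networks with a multidimensional state, we prove only that $h<\chi$ suffices.
- The exponent $\gamma$ may be small, and we make no claim that it is optimal.
- The exceptional parameter set depends on the data law, so a parameter fitted under misspecification is not guaranteed to avoid it.

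## A Regular Processes and the Examples

Throughout the appendices, $C$ and $c$ denote positive constants that may change from line to line. They never depend on $n$, $N$, $\ell$ or the histories.

We use two standard facts about a regular $G$.

- It has exactly one stationary law $\mu$. This law is ergodic and is the Gibbs measure of $\log G(x_0\mid\sigma x)$ [20].
- For every continuous $\psi$ and $\eta>0$, the $\mu$-probability that $\ell^{-1}\sum_{j<\ell}\psi(\sigma^jx)$ differs from its mean by more than $\eta$ decays exponentially in $\ell$ [21].

For $w\in\mathcal A^\ell$, let
$$G^\ell(w\mid x)=\prod_{j<\ell}G(w_j\mid w_{j+1}\cdots w_{\ell-1}x).$$
This is the conditional probability that $Y_\ell\cdots Y_1=w$. Changing $x$ changes the logarithm of the $j$-th factor by $O(\rho^{\ell-j})$. Hence
$$G^\ell(w\mid x)\ge c\,G^\ell(w\mid x')\quad\text{for all }\ell,w,x,x'.\tag{1}$$
Since $\mu[w]=\int G^\ell(w\mid x)\,\mu(dx)$, it follows that
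$$\log\mu[x_{<\ell}]=\sum_{j<\ell}\log G(x_j\mid\sigma^{j+1}x)+O(1).\tag{2}$$

**Assumption 2c.** Suppose that each $G_\theta$ is regular and that $G_\theta(a\mid x)$ is jointly continuous in $(\theta,x)$. Near $\theta_0$ we have $G_\theta\le e^\varepsilon G_{\theta_0}$, so (1) gives the inequality in 2c. Any weak limit of $\mu_\theta$ as $\theta\to\theta_0$ is stationary for $G_{\theta_0}$, so uniqueness gives continuity. This covers the example in Section 4.2. It also covers Examples 2 and 3 once 2a is checked, since there $G_\theta$ is a positive analytic function of $(\theta,Z_\theta(x))$.

**Exponential smoothing.** Take $D=\operatorname{conv}\mathcal A$ and $\Phi_{\lambda,a}(z)=\lambda z+(1-\lambda)a$. Assumption 2b holds because a non-zero power series does not vanish identically. The same applies to the output $m_\lambda$ in Section 4.2.

**Hidden Markov models.** Let $P$ and $B$ be the transition and emission matrices. The state is the predicted law of the hidden state, in affine coordinates on the simplex. Its update is
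$$\Phi_a(z)=\frac{z\operatorname{diag}(B_{\cdot a})P}{z\cdot B_{\cdot a}}.$$
This map sends the simplex into a compact convex subset of its interior. There it contracts Hilbert's metric, which is equivalent to the Euclidean metric, by Birkhoff's coefficient $\tau(P)<1$ [22]. This proves 2a and $\chi\ge\log(1/\tau(P))$. Since $h\le\log|\mathcal A|$, the region $h<\chi$ contains a non-empty open set.

For 2b, let $\bar a$ and $s_{\mathcal A}^2$ be the mean and variance of the uniform law on $\mathcal A$. Fix $\xi\ne0$ with $\sum_i\xi_i=0$, and take
$$P=\lambda I+\frac{1-\lambda}{s}\mathbf 1\mathbf 1^\top,\qquad B_{ia}=\frac{1+t\xi_i(a-\bar a)}{|\mathcal A|}.$$
By Lemma 1 below, we may write $Z(x)=\mathbf 1/s+t\zeta(x)+O(t^2)$. The update gives $\zeta(x)=\lambda\big(\zeta(\sigma x)+(x_0-\bar a)\xi/s\big)$. The conditional mean equals $\bar a+ts_{\mathcal A}^2\,Z(x)\cdot\xi$, so
$$f_\theta(x)=\bar a+t^2\,\frac{s_{\mathcal A}^2|\xi|^2}{s}\sum_{j\ge0}\lambda^{j+1}(x_j-\bar a)+O(t^3).$$
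If two histories give the same value for all $\lambda$ and all small $t$, they are equal.

**Recurrent networks.** Assumption 2a holds on $D=[-1,1]^k$ with $r=1$. For 2b, take $A=\lambda I$, $\beta=te_1$, $d=0$, and logits $az_1$. Then
$$f_\theta(x)=\bar a+ts_{\mathcal A}^2\sum_j\lambda^jx_j+O(t^2),$$
and we conclude in the same way.

## B Proofs

### B.1 Proof of Theorem 1

Algorithm 1 partitions $\mathbb R$ into intervals $I$. Each contains at least $b$ training predictions. Each also contains a value $t_I$ such that fewer than $2b$ of those predictions differ from $t_I$. Put $B_I=\{\hat f_n\in I\}$. We may assume that $n$ is large.

#### B.1.1 The estimation error is small

Apply the relative deviation inequality [23, Theorem 5.1] to the sets $E=\{g\in I\}\times\mathcal A'$, where $g\in\mathcal F_n$, $I$ is an interval and $\mathcal A'\subset\mathcal A$. With probability at least $1-1/n$, their empirical and true probabilities all satisfy
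$$|P_nE-PE|\le C\sqrt{\max(P_nE,PE)\,v_n/n}.$$
In particular, $\max(P_nE,PE)\le2\min(P_nE,PE)+Cv_n/n$. On this event, every bin satisfies two bounds:

- Its empirical response distribution is within $C\sqrt{v_n/b}$ of $\mathbb E[G(X)\mid X\in B_I]$.
- We have $\mu(\hat f_n\in I\setminus\{t_I\})\le Cb/n$, by considering the intervals on either side of $t_I$.

#### B.1.2 The approximation error is small

Condition on training data in this event. Given $X\in B_I$, draw $X'$ from $\mu(\cdot\mid B_I)$. Then $X'$ also has law $\mu$, and the approximation error is at most $\mathbb E\|G(X)-G(X')\|$.

Let $0<r\le1$. Suppose that $|\hat f_n-f|\le r$ at both $X$ and $X'$, but $|f(X)-f(X')|>3r$. Then $I$ meets a fixed bounded interval in length greater than $r$, which happens for at most $C/r$ bins. Also, at least one of $\hat f_n(X),\hat f_n(X')$ differs from $t_I$. This situation therefore has probability at most $Cb/(nr)$.

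Define
$$\omega(r)=\inf_S\Big\{\mu(S^c)+\sup\{\|G(x)-G(x')\|:x,x'\in S,\ |f(x)-f(x')|\le r\}\Big\},$$
where $S$ ranges over Borel sets. We have shown that
$$R_n\le C\Big(\sqrt{v_n/b}+\frac b{nr}+\mathbb P\big(|\hat f_n(X)-f(X)|>r\big)+\omega(3r)\Big).\tag{3}$$

If $G(X)=\Psi(f(X))$ almost surely, Lusin's theorem makes $\Psi$ uniformly continuous on compact sets of probability arbitrarily close to $1$. Thus $\omega(r)\to0$ as $r\to0$, and (3) gives $R_n\to0$.

Finally, the functions of $f(X)$ form a closed subspace of $L^1$. If $f$ is not sufficient, $G(X)$ has positive distance from this subspace. Conditioning on the training data proves the second assertion. ∎

### B.2 Proof of Theorem 2

Let $U$ be uniform on $D$ and independent of the process. Put
$$V_\ell=\Phi_{X_{<\ell}}(U),\qquad V'=\Phi_{(\sigma X)_{<\ell-1}}(U).$$
Then $V_\ell=\Phi_{Y_0}(V')$, and $V'$ has the law of $V_{\ell-1}$. Each $V_\ell$ has a bounded density on $D$. Its differential entropy $\operatorname{Ent}(V_\ell)$ is therefore finite and at most $\log\operatorname{vol}D$.

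Put $\kappa_\ell=-\mathbb E\log|\det D\Phi_{Y_0}(V')|$. Stability gives $\kappa_\ell\to\kappa$. By the chain rule and a change of variables,
$$\begin{aligned}
\operatorname{Ent}(V_\ell)+H(Y_0\mid V_\ell)
&=H(Y_0)+\operatorname{Ent}(V'\mid Y_0)-\kappa_\ell\\
&=\operatorname{Ent}(V_{\ell-1})+H(Y_0\mid V')-\kappa_\ell .
\end{aligned}$$
Since $V'$ is a function of $(\sigma X,U)$, we have $H(Y_0\mid V')\ge h$.

Next, $V_\ell\to Z(X)$. Conditional entropy is the infimum of $\mathbb E[-\log q(Y_0\mid\cdot)]$ over positive continuous probability kernels $q$. Hence $\limsup H(Y_0\mid V_\ell)\le H(Y_0\mid Z(X))$, and
$$\liminf_\ell\big(\operatorname{Ent}(V_\ell)-\operatorname{Ent}(V_{\ell-1})\big)\ge h-\kappa-H(Y_0\mid Z(X)).$$
The entropies are bounded above, so the right side cannot be positive. This is the claimed inequality. If a function of $Z(X)$ were sufficient and $G(X)$ revealed $Y_0$, we would have $H(Y_0\mid Z(X))=0$, which proves the second assertion.

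For $k=1$, the chain rule and exponential forgetting of the initial state give
$$\log|\Phi'_{x_{<\ell}}(z)|=\sum_{j<\ell}\log|\Phi'_{x_j}(Z(\sigma^{j+1}x))|+O(1)$$
uniformly in $z$ and $x$. Taking expectations yields $\chi=\kappa$. ∎

### B.3 Proof of the Main Theorem (Theorem 3)

We will bound the set of parameters at which two typical histories have nearly equal forecasts. The difference of the forecasts may have a multiple zero in the parameter. We handle this by finding a derivative of the difference with a quantitatively simple zero.

#### B.3.1 Preliminary lemmas

**Lemma 1.** *Under 2a, $Z_\theta(x)$ and $f_\theta(x)$ are real-analytic in $\theta$, and all their $\theta$-derivatives are jointly continuous in $(\theta,x)$.*

*Proof.* Fix $\theta_0$. Choose $r$ and $\rho<1$ such that $\|D\Phi_{\theta_0,w}\|<\rho$ on $D$ for all $w\in\mathcal A^r$. Let $D_\eta$ be the closed complex $\eta$-neighborhood of $D$. For small $\eta$ and complex $\theta$ near $\theta_0$, these maps are holomorphic and $\rho$-Lipschitz on $D_\eta$.

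Shrink the parameter neighborhood until $|\Phi_{\theta,w}-\Phi_{\theta_0,w}|\le(1-\rho)\eta$ on $D_\eta$. Then $\Phi_{\theta,w}(D_\eta)\subset D_\eta$. The iterates $\Phi_{\theta,x_{<jr}}(z)$ therefore converge uniformly in $(\theta,x)$. Their limit is jointly continuous and holomorphic in $\theta$, and Cauchy's formula finishes the proof. ∎

**Lemma 2.** *Let $J$ be a compact interval ($d=1$) or a closed disc in $\mathbb C$ ($d=2$). Let $g$ be $C^2$, respectively holomorphic, near $J$, with $|g''|\le M$ on $J$. For $t>0$ and $0<\delta\le1$,*
$$\operatorname{Leb}\{z\in J:|g(z)|\le t,\ |g'(z)|\ge\delta\}\le C_{J,M}\,(t/\delta^2)^d.$$

*Proof.* Cut $J$ into at most $C\delta^{-d}$ convex pieces of diameter at most $\delta/(2M)$. On a piece containing a point with $|g'|\ge\delta$, we have $|g(z)-g(z')|\ge\frac\delta2|z-z'|$. The set in question meets that piece in diameter at most $4t/\delta$. ∎

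Now fix $\theta_0$ with $h_0:=h(\theta_0)<\chi(\theta_0)$. Choose $\varepsilon>0$ with $h_0+9\varepsilon<\chi(\theta_0)$, and put $\chi_0=h_0+8\varepsilon$.

**Lemma 3.** *There are a closed cube $V\subset\Theta$ centered at $\theta_0$ and sets $W_\ell\subset\mathcal A^\ell$ with the following properties, for all $\theta\in V$.*

1. *$|W_\ell|\le e^{(h_0+3\varepsilon)\ell}$.*
2. *$|f_\theta(x)-f_\theta(x')|\le e^{-\chi_0\ell}$ whenever $x_{<\ell}=x'_{<\ell}\in W_\ell$.*
3. *$\mu_\theta[w]\le Ce^{\varepsilon|w|}\mu_{\theta_0}[w]$ for all words $w$.*
4. *The compact sets $T_N=\{x:x_{<\ell}\in W_\ell\text{ for all }\ell\ge N\}$ satisfy $\mu_\theta(T_N)\to1$. The convergence is exponentially fast if $\mu_\theta$ is regular.*

*Proof.* By the definition of $\chi$, there are $r$ and $\psi:\mathcal A^r\to\mathbb R$ such that, at $\theta=\theta_0$,
$$\operatorname{Lip}_D(\Phi_{\theta,w})<e^{-r\psi(w)}\quad(w\in\mathcal A^r),\qquad \mathbb E_\theta\psi(X_{<r})>\chi_0+\varepsilon.$$
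Both inequalities persist near $\theta_0$ by continuity. The function $h(\theta)=\inf_\ell H_\theta(X_{<\ell})/\ell$ is upper semicontinuous. We can therefore choose $V$ so that these inequalities, the bound $h(\theta)<h_0+\varepsilon$, and property 3 all hold on $V$.

Cut $x_{<\ell}$ into blocks of length $r$, starting at each of the $r$ possible offsets. Taking the geometric mean of the resulting Lipschitz bounds gives, for $\theta\in V$ and $x_{<\ell}=x'_{<\ell}$,
$$|f_\theta(x)-f_\theta(x')|\le C\exp\Big(-\sum_{j=0}^{\ell-r}\psi\big((\sigma^jx)_{<r}\big)\Big).$$

Let $W_\ell$ consist of the words that satisfy property 2 for all $\theta\in V$ and have $\mu_{\theta_0}[w]\ge e^{-(h_0+3\varepsilon)\ell}$. Property 1 follows.

For large $\ell$, we have $x_{<\ell}\in W_\ell$ whenever the sum above is at least $(\chi_0+\varepsilon)\ell$ and $\mu_\theta[x_{<\ell}]\ge e^{-(h_0+\varepsilon)\ell}$. Here the second condition is transferred to $\mu_{\theta_0}$ by property 3. Both conditions hold eventually for $\mu_\theta$-almost every $x$, by the ergodic and Shannon–McMillan–Breiman theorems. For regular $\mu_\theta$, they fail with exponentially small probability, by (2) and the large deviation bound in Appendix A. ∎

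#### B.3.2 Near-collisions are rare

**Lemma 4.** *For each $q\ge1$ there is an $R>0$ with the following property. Let $\mathcal B_\theta(N)$ be the set of $x\in T_N$ for which some $x'\in T_N$ satisfies*
$$x'_{<q}\ne x_{<q},\qquad |f_\theta(x)-f_\theta(x')|\le e^{-RN}.$$
*For almost every $\theta\in V$, we have $\mu_\theta(\mathcal B_\theta(N))\le C_\theta e^{-\varepsilon N/2}$ for all $N$.*

*Proof.* Write $\Delta_{x,x'}(\theta)=f_\theta(x)-f_\theta(x')$.

*Step 1: the order of vanishing is bounded.* If $x\ne x'$, then 2b, analyticity and the connectedness of $\Theta$ imply that $\Delta_{x,x'}$ has a non-zero derivative of some order at every point. The set of triples $(x,x',\theta)$ with $x_{<q}\ne x'_{<q}$ and $\theta\in V$ is compact. By Lemma 1, there are $K\ge1$ and $\delta>0$ such that on this set
$$\max_{|\alpha|\le K}|\partial^\alpha\Delta_{x,x'}(\theta)|\ge\delta.\tag{4}$$

*Step 2: some derivative has a simple zero at some scale.* Fix an integer $Q\ge\chi_0/\varepsilon$, and put
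$$R=\varepsilon Q^K,\qquad \ell_s=Q^{K-s}N\quad(0\le s\le K).$$
Let $N$ be large, let $x\in\mathcal B_\theta(N)$ with partner $x'$, and write $\Delta=\Delta_{x,x'}$. Put $D_s=\max_{|\alpha|=s}|\partial^\alpha\Delta(\theta)|$.

By assumption, $D_0\le e^{-\varepsilon\ell_0}$. Since $e^{-\varepsilon N}<\delta$, (4) gives a least $s\in\{1,\dots,K\}$ with $D_s>e^{-\varepsilon\ell_s}$. Set $\ell=\ell_s\ge N$. Then $D_{s-1}\le e^{-\varepsilon Q\ell}\le e^{-\chi_0\ell}$. Thus, for some $|\alpha|<K$ and some coordinate $i$,
$$|\partial^\alpha\Delta(\theta)|\le e^{-\chi_0\ell},\qquad |\partial_i\partial^\alpha\Delta(\theta)|>e^{-\varepsilon\ell}.\tag{5}$$

*Step 3: only the first $\ell$ observations matter.* Fix a representative history in each cylinder. The words $w=x_{<\ell}$ and $w'=x'_{<\ell}$ belong to $W_\ell$. Let $\Delta_{w,w'}$ be the difference of the forecasts of their representatives. Lemma 3 gives $|\Delta-\Delta_{w,w'}|\le2e^{-\chi_0\ell}$ on $V$.

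Choose an integer $M>K$ with $\chi_0K/M\le\varepsilon$. The Landau–Kolmogorov inequality on a cube states that
$$\|g\|_{C^K}\le C\|g\|_{C^0}^{1-K/M}\|g\|_{C^M}^{K/M}.$$
The $C^M(V)$ norms are uniformly bounded by Lemma 1, so
$$\|\Delta-\Delta_{w,w'}\|_{C^K(V)}\le Ce^{-(\chi_0-\varepsilon)\ell}.$$
Since $\chi_0-\varepsilon>\varepsilon$, (5) implies for large $N$ that $\theta$ belongs to
$$E(w,w')=\bigcup_{|\alpha|<K,\ i\le p}\Big\{\vartheta\in V:|\partial^\alpha\Delta_{w,w'}(\vartheta)|\le Ce^{-(\chi_0-\varepsilon)\ell},\ |\partial_i\partial^\alpha\Delta_{w,w'}(\vartheta)|\ge\tfrac12e^{-\varepsilon\ell}\Big\}.$$
Apply Lemma 2 on each line parallel to the $i$-th axis, and integrate over the other coordinates. This gives
$$\operatorname{Leb}E(w,w')\le Ce^{-(\chi_0-3\varepsilon)\ell}.$$

*Step 4: counting.* We have shown that $\mu_\theta(\mathcal B_\theta(N))$ is at most
$$\Lambda_N(\theta):=\sum_{s=1}^K\ \sum_{w,w'\in W_{\ell_s}}\mu_\theta[w]\,\mathbf 1_{E(w,w')}(\theta).$$
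Use property 3 of Lemma 3 to sum over $w$, and property 1 to sum over $w'$:
$$\int_V\Lambda_N(\theta)\,d\theta\le C\sum_{s=1}^Ke^{\varepsilon\ell_s}\,e^{(h_0+3\varepsilon)\ell_s}\,e^{-(\chi_0-3\varepsilon)\ell_s}=C\sum_{s=1}^Ke^{-\varepsilon\ell_s}\le Ce^{-\varepsilon N}.$$
Therefore $\sum_Ne^{\varepsilon N/2}\Lambda_N(\theta)$ is finite for almost every $\theta\in V$. ∎

#### B.3.3 The forecast determines the history

Fix $\theta\in V$ for which Lemma 4 holds for every $q$. For a given $q$, put $S_N=T_N\setminus\mathcal B_\theta(N)$. Then
$$x,x'\in S_N,\quad |f_\theta(x)-f_\theta(x')|\le e^{-RN}\quad\Longrightarrow\quad x_{<q}=x'_{<q}.\tag{6}$$

The sets $T_N$ increase to full measure, and the measures of $\mathcal B_\theta(N)$ are summable. By the Borel–Cantelli lemma, $\Omega_q=\liminf_NS_N$ has full measure. On $\Omega_q$, equal forecasts imply agreement in the first $q$ positions. Thus $f_\theta$ is injective on $\bigcap_q\Omega_q$.

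An injective Borel map between standard Borel spaces has a Borel inverse on its image. Hence $X$, and with it $G(X)$, is almost surely a measurable function of $f_\theta(X)$. Countably many of the cubes $V$ cover $\{\theta:h(\theta)<\chi(\theta)\}$. Together with Theorem 1, this proves part 1.

#### B.3.4 The rate is polynomial

Assume the hypotheses of part 2 and take $q=1$. Lemmas 3 and 4 give $\mu_\theta(S_N^c)\le Ce^{-cN}$. By stationarity, the complement of $S'_N=\bigcap_{j<N}\sigma^{-j}S_N$ has measure at most $CNe^{-cN}$.

The derivatives $\Phi'_{\theta,a}$ and $\varphi'_\theta$ are bounded away from zero on the interval $D$. So there is a $c_1\in(0,1)$ such that, whenever $x_{<j}=x'_{<j}$,
$$|f_\theta(x)-f_\theta(x')|\ge c_1^{\,j+1}|f_\theta(\sigma^jx)-f_\theta(\sigma^jx')|.$$
If $x,x'\in S_N'$ first differ at a position $j<N$, then (6) applied to $\sigma^jx$ and $\sigma^jx'$ gives $|f_\theta(x)-f_\theta(x')|>c_1^Ne^{-RN}$. Regularity of $G$ now yields
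$$\omega(c_1^Ne^{-RN})\le CNe^{-cN}+C\rho^N.$$
Since $\omega$ is monotone, $\omega(r)\le Cr^{\gamma_1}$ for some $\gamma_1>0$.

In (3), take $r=(\mathbb E|\hat f_n(X)-f_\theta(X)|+b/n)^{1/2}$ and use Markov's inequality. If $r>1$, the claim is trivial. This proves part 2 with $\gamma=\min(1,\gamma_1)/2$. ∎

### B.4 Proof of Theorem 4

For part 2, choose a Euclidean norm in which $A$ is a contraction, and let $D$ be a large ball in that norm. Theorem 2 applies with $\kappa=-\log|\det A|$, and $\mathbf f(X)$ is a function of $Z(X)$.

For part 1, the rows $c^\top(A+\beta c^\top)^j$, $j<k$, span the same space as the rows $c^\top A^j$, $j<k$. For almost every $(A,c)$ this is the whole space, so $\mathbf f$ determines $Z$. Also, for almost every $(A,\beta)$, the eigenvalues of $A$ are distinct and non-zero, and $\beta$ has no zero coordinate in an eigenbasis. Then $Z(x)=Z(x')$ exactly when
$$\Delta(\lambda)=\sum_{j\ge0}(x_j-x'_j)\lambda^j$$
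vanishes at every eigenvalue.

List the real eigenvalues, with $d_i=1$, and one eigenvalue from each conjugate pair, with $d_i=2$. Near a matrix with distinct eigenvalues, the map from $A$ to this list is a smooth submersion, so preimages of null sets are null. It therefore suffices to treat almost every list $(\lambda_i)$ in a product $J=\prod_iJ_i$ of intervals and discs such that
$$\rho_i:=\max_{J_i}|\lambda|<1,\qquad\prod_i\rho_i^{d_i}\le e^{-h-2\varepsilon}$$
for some $\varepsilon>0$. Countably many such products cover the relevant lists.

Let $W_\ell=\{w\in\mathcal A^\ell:\mu[w]\ge e^{-(h+\varepsilon)\ell}\}$, and define $T_N$ as in Lemma 3. Then $\bigcup_NT_N$ has full measure. Fix $x$ and $N$. We claim that only a null set of lists in $J$ admits an $x'\in T_N\setminus\{x\}$ with $\Delta(\lambda_i)=0$ for all $i$.

Each such zero has finite order. Hence there are integers $s_i\ge0$ and a number $\delta\in\{1,\frac12,\frac13,\dots\}$ with
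$$\Delta^{(s_i)}(\lambda_i)=0,\qquad|\Delta^{(s_i+1)}(\lambda_i)|\ge\delta\quad\text{for all }i.$$
There are countably many choices of $(s_i)$ and $\delta$, so we may fix one.

For $\ell\ge N$, let $\Delta_w$ be the sum of the first $\ell$ terms of $\Delta$. It depends on $x'$ only through $w=x'_{<\ell}\in W_\ell$. On $J_i$ we have $|\Delta^{(s)}-\Delta_w^{(s)}|\le C_s\ell^s\rho_i^\ell$. For large $\ell$, therefore,
$$|\Delta_w^{(s_i)}(\lambda_i)|\le C\ell^{s_i}\rho_i^\ell,\qquad|\Delta_w^{(s_i+1)}(\lambda_i)|\ge\delta/2.$$
Apply Lemma 2 in each factor and sum over $w$. The lists in question have measure at most
$$Ce^{(h+\varepsilon)\ell}\prod_i(\ell^{s_i}\rho_i^\ell)^{d_i}\le C\ell^Ce^{-\varepsilon\ell}\longrightarrow0.$$
This proves the claim.

The set of pairs consisting of a list and a history $x$ with such a partner is $\sigma$-compact. By Fubini's theorem, for almost every list, almost every $x$ has no partner in $\bigcup_NT_N$. Intersecting this set of histories with $\bigcup_NT_N$ gives a set of full measure on which $Z$ is injective. ∎

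### B.5 Proof of Theorem 5

Put $\chi=\log(1/\lambda)$ and $Z_t=f_\lambda(Y_t,Y_{t-1},\dots)$. If $h>\chi$, Theorem 2 rules out injectivity. Assume that $h\le\chi$. We use two results for ergodic inputs to these similarities.

- Feng and Hu [16, Theorem 2.8]: the law of $Z_0$ has dimension $h_\pi/\chi$, where $h_\pi=H(Y_1\mid Z_0)-H(Y_0\mid Z_0)$.
- Jordan and Rapaport [13, Theorem 1.1]: this dimension is $\min(1,h/\chi)$ if the system is exponentially separated. It suffices that $|\Phi_w(0)-\Phi_{w'}(0)|\ge c^\ell$ for all distinct $w,w'\in\mathcal A^\ell$ and all $\ell$.

Let $q>M$ be the denominator of $\lambda$. By the rational root theorem, $\lambda$ is not a root of any non-zero integer polynomial with coefficients bounded by $M$ in absolute value. Thus $|\Phi_w(0)-\Phi_{w'}(0)|\ge(1-\lambda)q^{-\ell}$. The two results together give $h_\pi=h$.

Write $Y_{1:t}=(Y_1,\dots,Y_t)$, and set
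$$P_t=H(Y_{1:t}\mid Z_t),\qquad F_t=H(Y_{1:t}\mid Z_0),\qquad I_t=I(Y_t;Y_{1:t-1}\mid Z_{t-1}).$$
Given $Y_t$, the states $Z_t$ and $Z_{t-1}$ determine each other. The chain rule therefore gives
$$P_t-P_{t-1}=H(Y_t\mid Z_t)-I_t,\qquad F_t-F_{t-1}=H(Y_t\mid Z_{t-1})-I_t.$$
Hence $P_t=F_t-th_\pi=F_t-th$. By stationarity, $P_t=H(X_{<t}\mid Z_0)$. Since also $H(Y_{1:t}\mid X)=th$, we obtain
$$H(X_{<t}\mid Z_0)=I(Y_{1:t};X\mid Z_0).\tag{7}$$

Let $c\in(0,1)$ be the constant in (1). The right side of (7) is at most $\log(1/c)$. Letting $t\to\infty$ shows that the conditional law of $X$ given $Z_0$ is purely atomic, with finite mean entropy $H_*=\lim_tH(X_{<t}\mid Z_0)$.

Again by (1), $Y_{1:t}$ can be generated from $X$ as follows. Toss an independent coin. With probability $c$, draw from a fixed law that does not depend on $X$; otherwise draw from a residual kernel. Revealing the coin can only increase mutual information, so the right side of (7) is at most $(1-c)H_*$.

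Thus $H_*\le(1-c)H_*$, and $H_*=0$. The history is almost surely a function of $Z_0$, as required. ∎
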